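# The Asymptotic Price of Finite-Sample Validity in Local Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A local quantile is a quantile of a response after the covariates have been reweighted by a kernel. Jang and Candès asked whether an interval for it can be valid in finite samples and still match their efficient Weighted Quantile interval. We answer this question when the bandwidth, dimension and distribution may change with the sample size. We assume that the reweighted response is continuous, that the total weight diverges, and that the weights obey a Lyapunov condition.

For the median, the answer depends on $v$, the expected sum of squared weights when the kernel is scaled to peak at one. Some interval with 90% coverage under every distribution is asymptotically equivalent to the Weighted Quantile interval if and only if the limit of $v$ is at least an explicit constant, about $1.00$. If each tail must be held to 5%, the threshold is about $4.25$, and we find the shortest asymptotic length for every $v$. For one-sided limits and any quantile, we find the whole asymptotic power envelope. New procedures, whose coverage needs only i.i.d. sampling, attain these bounds.

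## 1 Introduction

### 1.1 Motivation

Suppose we record $n=102{,}400$ house prices along with ten covariates, uniform on $[-1,1]^{10}$. We want the median price near the origin. Following Jang and Candès (2023), we define "near" by a product triangular kernel, here with bandwidth one and peak value one. On average the weights add up to $100$ and their squares add up to $1.73$.

Jang and Candès offer two 90% intervals. Quantile Rejection is valid in finite samples, keeps about 100 observations, and spans about 16 percentiles of the local price distribution. The Weighted Quantile interval is justified asymptotically, and its normal approximation gives a span of about 2.2 percentiles. How much of this gap can a valid method close?

The effective sample size exceeds 5,000, which suggests that all of it can. But imagine adding a group of very cheap houses at the origin, with probability $1/n$. The sample misses them 37% of the time, and they move the target by half a percentile. This is comparable to the standard error. A valid method must allow for such a group, and we determine when doing so makes the interval longer.

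### 1.2 Problem statement

Let $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, be i.i.d. from $P$. Given a bounded kernel $K\ge0$, a point $x_0$ and a bandwidth $h$, put
$$L=K\Big(\frac{x_0-X}{h}\Big)\Big/\sup K,\qquad Q_Y(y)=\frac{\mathbb E[L\,I(Y\le y)]}{\mathbb E L},\qquad \theta_p=\inf\{y:Q_Y(y)\ge p\}.$$
We always assume $\mathbb EL>0$. Fix $p\in(0,1)$ and a one-sided level $\alpha\in(0,1/2)$, so that intervals have nominal coverage $1-2\alpha$. Write $b=1-p$ and $z_u=\Phi^{-1}(u)$, and let $\varphi$ be the normal density.

A possibly randomized lower limit $\hat\theta$ is *valid* if $\mathbb P(\hat\theta>\theta_p)\le\alpha$ for every $P$. Valid upper limits are defined likewise. We study the accuracy of valid limits along sequences in which $P,d,K,h,x_0$ may all depend on $n$. Set
$$N=n\mathbb EL,\qquad v=n\mathbb EL^2,\qquad \sigma^2=n\mathbb E\big[L^2(p-I(Y\le\theta_p))^2\big],\qquad \omega=1\vee\sqrt v .$$
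Then $(p\wedge b)\sqrt v\le\sigma\le\sqrt v$, and $\sigma=\sqrt v/2$ for the median. A sequence is *regular* if each $Q_Y$ is continuous and
$$\rho=\frac{n\mathbb EL^3}{\omega^3}+\frac{\omega}{N}\to0. \tag{1}$$

A fixed problem with continuous $Q_Y$ is regular. For the design and kernel of Section 1.1, with any $d$ and $h\le1$, we have $n\mathbb EL^k=n(h/(k+1))^d$. Since $3/4\le\sqrt{2/3}$, this gives $\rho\le2N^{-1/2}$ for $N\ge1$. In that example, (1) therefore holds for every sequence of dimensions and bandwidths with $N\to\infty$, while $v=(2/3)^dN$ can have any limit in $[0,\infty]$.

We measure distances by $Q_Y$-probability, which avoids density assumptions. The *shortfall* of a lower limit and the *length* of an interval are
$$\Delta(\hat\theta)=N\big(p-Q_Y(\hat\theta)\big),\qquad \mathrm{len}[\hat\theta_1,\hat\theta_2]=N\big(Q_Y(\hat\theta_2)-Q_Y(\hat\theta_1)\big).$$
Where the density is approximately constant, dividing by $NQ_Y'(\theta_p)$ restores the units of $Y$.

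### 1.3 Summary of key results

All accuracy statements below concern regular sequences.

Section 2 introduces the Largest Weight method, which is valid for every $P$ and $n\ge2$. For each $\beta\in(\alpha,1)$, we bound from below the $\beta$-quantile of the shortfall of any valid limit. The method, tuned to $\beta$ with a consistent estimate of $\sigma$, attains this bound. For the median, the shortest asymptotic length of an interval with two valid endpoints is then
$$c_\alpha(v)=\max_{\alpha\le u\le1/2}\Big\{\log\frac u\alpha+z_{1-u}\sqrt v\Big\}. \tag{2}$$
This equals the Weighted Quantile length $z_{1-\alpha}\sqrt v$ exactly when $v\ge(\varphi(z_\alpha)/\alpha)^2$. It equals the constant $\log(1/(2\alpha))$ when $v\le2/\pi$. The price of validity thus vanishes at a finite value of $v$.

Section 3 finds the corresponding threshold for the median when only total coverage is required. Section 4 shows that two leading bounded-mean tests miss our bound at finite $v$. Section 5 shows that a diverging effective sample size does not ensure coverage of the Weighted Quantile interval.

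### 1.4 Past/related works

**Distribution-free inference.** For continuous covariates, distribution-free intervals for conditional probabilities and medians cannot shrink (Barber, 2020; Medarametla and Candès, 2021). Jang and Candès (2023) introduced $\theta_p$ as an alternative target, proved efficiency of their Weighted Quantile interval for fixed $P$ and $h$, and posed our question in their discussion. Our lower bound combines the hidden-mass argument of Bahadur and Savage (1956) with a standard exponential tilt. That variance-based diagnostics for importance weights can mislead is known (Chatterjee and Diaconis, 2018).

**Bounded means.** Testing a value of $\theta_p$ amounts to testing a bounded mean. Romano and Wolf (2000) showed that validity and efficiency are compatible for that problem, so we claim no novelty for compatibility at fixed $P$ and $h$. Vlassis and Thomas (2026) proved the validity of the test of Gaffke (2005), which is a component of our methods, and Ming et al. (2026) proved its efficiency. Other recent constructions are due to Martinez-Taboada and Ramdas (2026), Zhu and Duchi (2026), and Orabona (2026). Zhu and Duchi also locate the detection boundary for general sequences of alternatives in terms of Hellinger distance.

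To our knowledge, the Gaussian efficiency results in this literature concern the case where the standard deviation of the sum dominates the known range. In our notation this is $v\to\infty$. Our contribution is the sharp answer at finite $v$.

A switch between tilting the observed distribution and placing mass at an unobserved endpoint also occurs in relative-entropy projections and empirical likelihood (Honda and Takemura, 2010; Karampatziakis et al., 2020). Our thresholds are counterparts of that switch at a fixed error probability.

## 2 Largest Weight method

We describe the method in Section 2.1 and establish its optimality in Section 2.2. Proofs not given here are in Appendix A.

### 2.1 Method

For $w\in\mathbb R^m$, $B\ge0$ and $x\in\mathbb R$, define
$$G(w;B,x)=\mathbb P\Big(\sum_{i=1}^mE_i(w_i-x)\le(B+x)E_0\Big),$$
where $E_0,\dots,E_m$ are independent unit exponentials. This function is nonincreasing in each $w_i$.

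Vlassis and Thomas (2026) prove that $\mathbb P(G(R;0,1)\le u)\le u$ for $u\in[0,1]$ whenever $R_1,\dots,R_m$ are independent, nonnegative and have means at most one; see also Theorem 2.1 of Ming et al. (2026). Applying this to $(R_i+B)/(x+B)$ shows, for independent $R_i$, that
$$R_i\ge-B,\quad \mathbb ER_i\le x\quad\Longrightarrow\quad\mathbb P\big(G(R;B,x)<u\big)\le u\quad\text{for all }u\ge0. \tag{3}$$
If $x=-B$, then $G=1$ almost surely and (3) is trivial.

Let $W_i(y)=L_i(p-I(Y_i\le y))$. These variables have nonpositive mean when $y\ge\theta_p$, so we could apply (3) with $B=b$ and $x=0$. That always charges for one unseen observation of full weight. We instead condition on the largest weight, which then bounds all the others. Conditioning shifts their mean by an unknown amount, and the next lemma controls this shift.

**Lemma 2.1.** *Let $J$ be the index of the largest $L_i$, with ties broken at random. There are a $\sigma$-field $\mathcal F$ and a variable $M\ge0$ such that $J,L_J,M$ are $\mathcal F$-measurable, the observations with $i\ne J$ are i.i.d. given $\mathcal F$, and the following hold.*

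*(a) If a bounded function $W$ of $(X,Y)$ has $W\ge-bL$ and $\mathbb EW\le0$, then its conditional mean on each remaining observation is at most $bM$.*

*(b) For every $\eta\in[0,1]$,*
$$\mathbb E\big[(1-\eta L_J)(1+\eta M)^{n-1}\big]=1-(\eta\,\mathbb EL)^n .$$

*Proof.* The randomized probability integral transform gives uniform variables $U_i$ such that the $(X_i,Y_i,U_i)$ are i.i.d., $L_i=\ell(U_i)$ for a nonincreasing $\ell$, and $J=\arg\min_iU_i$. Put
$$\mathcal F=\sigma(J,U_J),\qquad H(u)=\int_0^u\ell,\qquad M=\frac{H(U_J)}{1-U_J}.$$
Given $J$ and $U_J=u$, the other observations are i.i.d. from the law conditioned on $U>u$. Part (a) follows from $\mathbb E[W;U>u]\le-\mathbb E[W;U\le u]\le bH(u)$.

Since $U_J$ has density $n(1-u)^{n-1}$, the expectation in (b) equals
$$\int_0^1n\big(1-\eta H'(u)\big)\big(1-u+\eta H(u)\big)^{n-1}du=1-(\eta H(1))^n.\qquad\square$$

We may therefore test each possible shift at a level that grows almost exponentially with the shift. Define
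$$r_u=b\,\varphi(z_u)/u,$$
which is strictly decreasing in $u\in(0,1)$.

> **Algorithm 1: Largest Weight Algorithm**
>
> **Input:** Data, $x_0,K,h$, level $\alpha$, quantile $p$, target power $\beta\in(\alpha,1)$, and a guess $\hat\sigma\ge0$ independent of the data.
>
> **Process:**
> 1. Set $m=n-1$, $\hat\tau=\hat\sigma\vee r_\beta$, $\eta=1\wedge(r_\alpha/\hat\tau)$ and $s=\sqrt{(\hat\tau^2-\hat\sigma^2)/n}$.
> 2. Find $J$, draw independent uniform signs $\epsilon_1,\dots,\epsilon_n$, and set $R(y)=(W_i(y)+s\epsilon_i)_{i\ne J}$.
> 3. Set $A(x)=\alpha(1-\eta L_J)(1+\eta|x|/b)^m$.
> 4. Reject $y$ if $G(R(y);\,bL_J+s,\,x)<A(x)$ for every $x\ge0$.
>
> **Output:** $\hat\theta^{\rm lw}=\sup\{y:y\text{ is rejected}\}$, with $\sup\emptyset=-\infty$.

For an upper limit, run the algorithm on $-Y_i$, with quantile $1-p$ and signs $-\epsilon_i$, and negate the output. Noise is added only when $\hat\sigma<r_\beta$.

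**Theorem 2.2.** *For every $n\ge2$ and every guess $\hat\sigma$, both Largest Weight limits are valid.*

*Proof.* Each coordinate of $R(y)$ is a nonincreasing, right-continuous step function. Hence $\hat\theta^{\rm lw}>y$ if and only if $y$ is rejected. Rejecting $\theta_p$ requires the inequality in Step 4 at $x=bM$. By (3) and Lemma 2.1(a), this has conditional probability at most $A(bM)$ given $\mathcal F$. Lemma 2.1(b) gives $\mathbb EA(bM)\le\alpha$. The upper limit is valid because the local $(1-p)$-quantile of $-Y$ is at most $-\theta_p$. $\square$

### 2.2 Optimality

For $\beta\in(\alpha,1)$, let
$$D_\beta(\sigma)=\max_{\alpha\le u\le\beta}\Big\{b\log\frac u\alpha+\sigma(z_\beta-z_u)\Big\}. \tag{4}$$
The derivative in $u$ has the sign of $r_u-\sigma$. The maximizer is thus $u=\alpha$ if $\sigma\ge r_\alpha$, is $u=\beta$ if $\sigma\le r_\beta$, and solves $r_u=\sigma$ otherwise. Note that $D_\beta(\sigma)\asymp\omega$.

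**Theorem 2.3.** *Along a regular sequence, any valid lower limits $\hat\theta$ satisfy*
$$\limsup_{n\to\infty}\mathbb P\big(\Delta(\hat\theta)<(1-\varepsilon)D_\beta(\sigma)\big)<\beta$$
*for all $\beta\in(\alpha,1)$ and $\varepsilon\in(0,1)$. The same holds for valid upper limits, with $-\Delta$ in place of $\Delta$ and $b=p$.*

This bound applies even to a procedure designed for the particular sequence. Algorithm 1 attains it.

**Theorem 2.4.** *Consider a regular sequence with $\hat\sigma^2-\sigma^2=o_p(\omega^2)$. Put $\tau=\sigma\vee r_\beta$ and $T=\sum_{i=1}^n(W_i(\theta_p)+s\epsilon_i)$. Then $T/\tau$ is asymptotically standard normal, and*
$$\Delta(\hat\theta^{\rm lw})=D_\beta(\sigma)-\tau z_\beta-T+o_p(\omega).$$
*In particular, $\mathbb P(\Delta(\hat\theta^{\rm lw})<D_\beta(\sigma))\to\beta$.*

Thus $D_\beta(\sigma)$ is asymptotically the smallest distance at which a false value can be excluded with probability $\beta$. Varying $\beta$ traces out the power envelope. When $\sigma\ge r_\alpha$, it is the usual Gaussian envelope, and a single procedure attains all of it.

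**Corollary 2.5.** *Let $p=\beta=1/2$ and consider a regular sequence. If $\hat\sigma^2-\sigma^2=o_p(\omega^2)$, the Largest Weight interval has length $(1+o_p(1))c_\alpha(v)$. For no $\varepsilon>0$ can intervals with two valid endpoints have length below $(1-\varepsilon)c_\alpha(v)$ with probability tending to one.*

*Proof.* Here $2D_{1/2}(\sigma)=c_\alpha(v)$. Reflection changes $T$ to $-T$, so adding the two expansions proves the first claim. By Theorem 2.3, each valid endpoint lies at distance at least $(1-\varepsilon)D_{1/2}(\sigma)$ on its own side of the median, with probability whose lower limit exceeds $1/2$. The probability that both do so is therefore eventually bounded away from zero. $\square$

**On choosing the guess.** A vanishing fraction of the data suffices. Set aside $n_0=\lceil fn\rceil$ observations, let $\tilde\theta$ be their weighted $p$-quantile, and put
$$\hat\sigma^2=\frac n{n_0}\sum_{i\le n_0}W_i(\tilde\theta)^2 .$$

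**Proposition 2.6.** *Along a regular sequence, if $f\to0$ and $\rho/f\to0$, then $\hat\sigma^2-\sigma^2=o_p(\omega^2)$.*

Running the algorithm on the remaining data multiplies $N$ and $\sigma^2$ by $1-o(1)$, so it still attains the bounds. In the example of Section 1.2, $f=1/\log n$ works whenever $N/\log^2n\to\infty$.

## 3 Shared Tails method

Now let $p=1/2$ and require only total coverage $1-2\alpha$. Hidden mass raises the error in one tail and lowers it in the other, so we can gain by letting the split depend on the shift. Define
$$\pi(\xi)=\Phi(z_\alpha+\xi)+\Phi(z_\alpha-\xi),\qquad v_\alpha^\circ=\Big(\sup_{\xi>0}\frac1\xi\log\frac{\pi(\xi)}{2\alpha}\Big)^2\in(0,\infty). \tag{5}$$

> **Algorithm 2: Shared Tails Algorithm**
>
> **Input:** Data, $x_0,K,h$, level $\alpha$, and a guess $\hat\sigma>0$ independent of the data.
>
> **Process:**
> 1. Set $\eta=1\wedge\big(\sqrt{v_\alpha^\circ}/(2\hat\sigma)\big)$. Define $m,J,A$ as in Algorithm 1, with $b=1/2$.
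> 2. Set $q(x)=\Phi(z_\alpha+mx/\hat\sigma)/\pi(mx/\hat\sigma)$.
> 3. Reject $y$ if $G((W_i(y))_{i\ne J};\,L_J/2,\,x)<2A(x)q(x)$ for every real $x$ with $2A(x)<1$.
> 4. Let $\hat\theta_1$ be the supremum of the rejected values. Repeat with $-Y_i$ and the same $J$ to obtain $-\hat\theta_2$.
>
> **Output:** $[\hat\theta_1,\hat\theta_2]$.

Recall that the endpoints of the Weighted Quantile interval are the weighted empirical quantiles at levels $\frac12\pm z_\alpha(\sum L_i^2)^{1/2}/(2\sum L_i)$. Call two intervals *equivalent* if the $Q_Y$-values of their corresponding endpoints differ by $o_p(\omega/N)$.

**Theorem 3.1.** *Algorithm 2 has coverage at least $1-2\alpha$ for every $P$ and $n\ge2$. Moreover, consider a regular sequence with $v\to v_\infty\in[0,\infty]$.*

*(a) If $v_\infty\ge v_\alpha^\circ$ and $\hat\sigma/\sigma\to1$ in probability, its output is equivalent to the Weighted Quantile interval.*

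*(b) If $v_\infty<v_\alpha^\circ$, no intervals with coverage at least $1-2\alpha$ under every distribution are equivalent to the Weighted Quantile interval.*

For 90% and 95% intervals, $v_\alpha^\circ$ is about $1.00$ and $1.57$. The thresholds $(\varphi(z_\alpha)/\alpha)^2$ for separately valid endpoints are about $4.25$ and $5.47$.

## 4 Comparison with bounded-mean tests

Two existing tests can be applied directly to $W_i=W_i(y)\in[-b,p]$. Gaffke's test rejects when $G(W;b,0)<\alpha$. The LOOT-Bets test of Orabona (2026, Section 5) rejects with probability
$$\psi=\alpha+\sum_iW_i\min\Big\{\alpha\int_0^{1/b}\Pi_i,\ (1-\alpha)\int_{-1/p}^0\Pi_i\Big\},\qquad\Pi_i(\gamma)=\prod_{j\ne i}(1+\gamma W_j). \tag{6}$$
Both have level $\alpha$ whenever $\mathbb EW\le0$.

**Proposition 4.1.** *Consider a regular sequence with $\sigma\to\sigma_\infty\in(0,\infty)$, and let $\beta\in(\alpha,1)$.*

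*(a) Let $Z$ be standard normal, and let $g$ be the $(1-\alpha)$-quantile of $\sigma_\infty Z+bE_0$, with $E_0$ an independent unit exponential. The shortfall of Gaffke's limit converges in law to $g+\sigma_\infty Z$, whose $\beta$-quantile strictly exceeds $D_\beta(\sigma_\infty)$.*

*(b) If $\sigma_\infty>r_\beta$, the power of LOOT-Bets at distance $D_\beta(\sigma)$ has upper limit strictly below $\beta$.*

Table 1 evaluates the limiting formulas. It is not a simulation.

| $v$ | 0.25 | 1 | 2 | 5 | 20 |
|---|---|---|---|---|---|
| Weighted Quantile | 0.82 | 1.64 | 2.33 | 3.68 | 7.36 |
| Largest Weight, equal to $c_\alpha(v)$ | 2.30 | 2.33 | 2.58 | 3.68 | 7.36 |
| Gaffke | 3.12 | 3.49 | 3.96 | 5.09 | 8.56 |

*Table 1: Asymptotic lengths of 90% intervals for the local median. The last two methods hold each tail to 5% in finite samples.*

## 5 Indistinguishable distributions

Our lower bounds all use one construction. Choose $x^*$ with weight at least $1-1/n$. Given a distribution $P^\circ$, a response value $y^*$ and $\lambda\ge0$, let
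$$P'=\Big(1-\frac\lambda n\Big)P^\circ+\frac\lambda n\,\delta_{(x^*,y^*)},\qquad\text{so that}\qquad (P')^n\ge\Big(1-\frac\lambda n\Big)^n(P^\circ)^n. \tag{7}$$
A low value $y^*$ moves the target by about $b\lambda$ on our scale, and it lets a valid test reject with probability about $\alpha e^\lambda$ under $P^\circ$. Taking $P^\circ$ to be a tilt of $P$ moves the target further, at a Gaussian cost. Formula (4) is the best division between these two moves, with $u=\alpha e^\lambda$. When $\sigma\ge r_\alpha$, tilting alone is best, which explains the threshold.

The construction also limits the rule of thumb $n_{\rm eff}=(\sum L_i)^2/\sum L_i^2\ge10$ suggested by the simulations of Jang and Candès.

**Proposition 5.1.** *Let $p=1/2$ and consider a regular sequence with $v\to0$. There are distributions $P'$ with $d_{TV}(P^n,(P')^n)\to0$ under which $n_{\rm eff}\to\infty$ in probability and the coverage of the Weighted Quantile interval tends to zero.*

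This does not contradict their coverage theorem, which keeps the problem fixed as $n$ grows.

## 6 Discussion

Along regular sequences, the price of validity is set by the size of the sampling noise relative to the peak of the kernel. The effective sample size cannot measure this, since it is unchanged when all the observed weights are scaled down together.

Two cases remain open. For $v<v_\alpha^\circ$, we have not determined the shortest length under total coverage alone. Corollary 2.5 gives the lower bound $c_{2\alpha}(v)$ when $\alpha<1/4$, because each endpoint is then valid at level $2\alpha$. Also, when a few observed weights dominate, (1) fails. Our methods remain valid there, but we make no claim about their accuracy.

## A Deferred proofs

All sequences are regular. For deterministic $t=o(N)$, let $y_t$ be the largest solution of $Q_Y(y)=p-t/N$. Then
$$n\mathbb EW(y_t)=t,\qquad \{\hat\theta>y_t\}=\{\Delta(\hat\theta)<t\}. \tag{8}$$
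Write $S=\sum_iW_i(\theta_p)$. By conditioning, it suffices to treat deterministic consistent guesses $\hat\sigma$.

We pass from tests to endpoints with the lemma of Ghosh (1971). It states that $V_n-V_n'\to0$ in probability if $V_n'$ is tight and, for all real $t$ and $\delta>0$,
$$\mathbb P(V_n<t,\ V_n'>t+\delta)+\mathbb P(V_n\ge t,\ V_n'<t-\delta)\to0.$$

**Lemma A.1.** *Let $t=O(\omega)$, $s=O(n^{-1/2})$ and $R_i=W_i(y_t)+s\epsilon_i$. Then $n\mathbb EW(y_t)^2=\sigma^2+o(\omega^2)$, and*
$$\max_iL_i=o_p(\omega),\qquad\sum_iW_i(y_t)=S+t+o_p(\omega),\qquad\sum_iR_i^2=\sigma^2+ns^2+o_p(\omega^2).$$
*If $\sigma^2+ns^2$ is bounded away from zero, then $(S+s\sum\epsilon_i)/\sqrt{\sigma^2+ns^2}$ is asymptotically standard normal.*

*Proof.* The variable $|W(y_t)-W(\theta_p)|$ equals $L$ times an indicator and has mean $|t|/n$. By Cauchy–Schwarz,
$$n\mathbb E\big(W(y_t)-W(\theta_p)\big)^2\le\big(|t|\,n\mathbb EL^3\big)^{1/2}=o(\omega^2).$$
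This gives the second moment of $W(y_t)$ and, by Chebyshev's inequality, the expansion of its sum. Next, $\mathbb P(\max L_i>\delta\omega)\le\rho/\delta^3$.

Finally, $n\mathbb E|R|^3=o(\omega^3)$. The inequality of von Bahr and Esseen (1965) therefore gives
$$\mathbb E\Big|\sum_i(R_i^2-\mathbb ER^2)\Big|^{3/2}\le Cn\mathbb E|R|^3=o(\omega^3).$$
The last claim is Lyapunov's theorem, since in that case $\sigma^2+ns^2\asymp\omega^2$. $\square$

**Lemma A.2.** *Let $m\to\infty$. Suppose $\sum w_i=O_p(\tau)$, $\sum w_i^2=\tau^2(1+o_p(1))$ and $B+\max|w_i|=o_p(\tau)$. Then, for every $C$,*
$$\sup_{|x|\le C\tau/m}\Big|G(w;B,x)-\Phi\Big(\frac{mx-\sum w_i}{\tau}\Big)\Big|=o_p(1).$$

*Proof.* Write $G=\mathbb P(\sum_{i=0}^mc_iE_i\le0)$, with $c_0=-(B+x)$ and $c_i=w_i-x$. Uniformly in $x$, we have $\sum c_i=\sum w_i-mx+o_p(\tau)$, $\sum c_i^2=\tau^2(1+o_p(1))$ and $\max|c_i|=o_p(\tau)$. Apply the Berry–Esseen theorem conditionally on $(w,B)$. $\square$

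**Lemma A.3.** *Let $t=O(\omega)$, and let $\psi$ be tests with level $\alpha$ under every distribution whose local distribution function exceeds $p$ at $y_t$. Let $k,\lambda\ge0$ be constants with $u=\alpha e^\lambda<1$ and*
$$\limsup\,(t-k\sigma-b\lambda)/\omega<0 .$$
*If $k>0$, assume also $\liminf\sigma>0$. Then*
$$\mathbb E\psi\le\Phi(z_u+k)-\mathbb E\Big[\psi\,\big(e^{-k(Z_n+z_u+k)}-1\big)_+\Big]+o(1),$$
*where $Z_n=(\sum W_i(y_t)-t)/\sigma$.*

*Proof.* Write $W=W(y_t)$ and $\gamma=k/\sigma=O(1/\omega)$. Let $dP^\circ/dP\propto e^{-\gamma W}$. Since $\gamma|W|$ is bounded, Taylor's theorem, (1) and Lemma A.1 give
$$n\log\mathbb Ee^{-\gamma W}=-\gamma t+k^2/2+o(1),\qquad n\mathbb E_{P^\circ}W=t-k\sigma+o(\omega).$$
Hence $d(P^\circ)^n/dP^n$ equals $\Lambda=e^{-kZ_n-k^2/2}$ up to a deterministic factor tending to one.

Form $P'$ as in (7), with $y^*=y_t$. Then $n\mathbb E_{P'}W=t-k\sigma-b\lambda+o(\omega)$, which is eventually negative. So $\psi$ has level $\alpha$ under $P'$, and (7) gives
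$$\mathbb E[\psi\Lambda]\le u+o(1).$$
This proves the lemma if $k=0$.

If $k>0$, then $Z_n$ is asymptotically standard normal. Let $\psi^*=I(Z_n>-z_u-k)$, and let $\Lambda_0$ be the value of $\Lambda$ at that threshold. Then $\mathbb E\psi^*\to\Phi(z_u+k)$. Since $\psi^*\Lambda$ is bounded, also $\mathbb E[\psi^*\Lambda]\to u$. Therefore
$$\mathbb E(\psi^*-\psi)\ge\mathbb E\big[(\psi^*-\psi)(1-\Lambda/\Lambda_0)\big]-o(1)\ge\mathbb E\big[\psi(\Lambda/\Lambda_0-1)_+\big]-o(1).\qquad\square$$

### A.1 Proof of Theorem 2.3

Pass to a subsequence that attains the upper limit and has $\sigma\to\sigma_\infty\in[0,\infty]$. The maximizer in (4) converges to some $u_*\in[\alpha,\beta]$, with $u_*=\beta$ if $\sigma_\infty=0$. Take
$$t=(1-\varepsilon)D_\beta(\sigma),\qquad k=(1-\varepsilon/2)(z_\beta-z_{u_*}),\qquad\lambda=(1-\varepsilon/2)\log(u_*/\alpha).$$
Then $t-k\sigma-b\lambda=-\varepsilon D_\beta(\sigma)/2+o(\omega)$, and $k=0$ if $\sigma_\infty=0$.

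If a local distribution function exceeds $p$ at $y_t$, its $p$-quantile is at most $y_t$. Thus Lemma A.3 applies to $\psi=I(\hat\theta>y_t)$. By (8), the upper limit is at most $\Phi(z_{\alpha e^\lambda}+k)$. We have $\alpha e^\lambda\le u_*$ and $k\le z_\beta-z_{u_*}$, and at least one inequality is strict because $\alpha<\beta$. The bound is therefore below $\beta$.

For upper limits, reflect $Y$. The level condition still holds, since $Q_Y(y-)<p$ implies $\theta_p\ge y$. $\square$

### A.2 Proof of Theorem 2.4

We have $\tau\asymp\omega$, $\hat\tau/\tau\to1$ and $\sigma^2+ns^2=\tau^2(1+o(1))$. Lemma A.1 gives the normal limit of $T/\tau$, and also $\eta L_J\le r_\alpha L_J/\hat\tau=o_p(1)$. By passing to subsequences, we may assume that
$$\frac b{\eta\tau}=\frac b{\tau\wedge r_\alpha}+o(1)\to a\in(0,\infty).$$

Let $t$ be a fixed multiple of $\tau$, and put $\zeta=(T+t)/\tau$. In Step 4, substitute $\kappa=\eta mx/b$, so that $A(x)=\alpha(1-\eta L_J)(1+\kappa/m)^m$. With probability tending to one, this exceeds one for all $\kappa\ge\kappa_0=\log(2/\alpha)$, and those constraints hold automatically.

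Removing observation $J$ does not affect the expansions in Lemma A.1. Lemma A.2 thus gives, uniformly over $\kappa\in[0,\kappa_0]$,
$$G(R(y_t);bL_J+s,x)-A(x)=\Phi(a\kappa-\zeta)-\alpha e^\kappa+o_p(1).$$
The maximum over $\kappa$ of the leading expression is continuous and strictly decreasing in $\zeta$. Setting $u=\alpha e^\kappa$ shows that it vanishes at
$$\zeta=\chi(a):=\max_{\alpha\le u<1}\{a\log(u/\alpha)-z_u\}.$$
For each $\delta>0$, outside an event of vanishing probability, $y_t$ is therefore rejected when $\zeta>\chi(a)+\delta$ and retained when $\zeta<\chi(a)-\delta$. By (8) and Ghosh's lemma,
$$\Delta(\hat\theta^{\rm lw})=\tau\chi(a)-T+o_p(\tau).$$

By continuity of $\chi$, we may replace $a$ by $b/(\tau\wedge r_\alpha)$. The maximizer in $\chi$ then solves $r_u=\tau\wedge r_\alpha$, so it is also the maximizer in (4). There are three cases.

- If $\sigma\ge r_\alpha$, then $u=\alpha$ and $\tau=\sigma$, so $\tau(\chi+z_\beta)=\sigma(z_\beta-z_\alpha)$.
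- If $r_\beta<\sigma<r_\alpha$, then $\tau=\sigma$ and $\tau a=b$, so $\tau(\chi+z_\beta)=b\log(u/\alpha)+\sigma(z_\beta-z_u)$.
- If $\sigma\le r_\beta$, then $u=\beta$ and $\tau a=b$, so $\tau(\chi+z_\beta)=b\log(\beta/\alpha)$.

In each case $\tau\chi=D_\beta(\sigma)-\tau z_\beta$. $\square$

### A.3 Proof of Proposition 2.6

Take $t=\omega/f$, so that $t/N\le\rho/f\to0$. The sums $\sum_{i\le n_0}W_i(y_{\pm t})$ have means $\pm tn_0/n$ and variances at most $vn_0/n$. By Chebyshev's inequality, both have the signs of their means with probability at least $1-2f$. On this event, $y_t<\tilde\theta\le y_{-t}$.

Replacing $\tilde\theta$ by $\theta_p$ then changes $\hat\sigma^2$ by at most
$$\frac n{n_0}\sum_{i\le n_0}L_i^2I(y_t<Y_i\le y_{-t}).$$
By Cauchy–Schwarz, this has mean at most $(2t\rho\omega^3)^{1/2}=\omega^2(2\rho/f)^{1/2}=o(\omega^2)$. After the replacement, the estimator has mean $\sigma^2$. By the von Bahr–Esseen inequality, its absolute central moment of order $3/2$ is at most $Cf^{-1/2}\rho\omega^3=o(\omega^3)$. $\square$

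### A.4 Proof of Theorem 3.1

*Coverage.* Write $\theta=\theta_{1/2}$. Choose $\gamma\in[0,1]$ so that
$$W^*=L\big(\tfrac12-I(Y<\theta)-\gamma I(Y=\theta)\big)$$
has mean zero. Let $\mu$ be its conditional mean given $\mathcal F$ on the remaining observations. Lemma 2.1(a), applied to $\pm W^*$, gives $|\mu|\le M/2$.

The scores used to test $\theta$ on the two sides satisfy
$$L\big(\tfrac12-I(Y\le\theta)\big)\le W^*,\qquad L\big(\tfrac12-I(Y\ge\theta)\big)\le-W^*.$$
As in Theorem 2.2, the interval misses $\theta$ only if one of the sides rejects it. If $2A(\mu)<1$, apply (3) at $x=\mu$ on the first side and at $x=-\mu$ on the second. The conditional probability of a miss is at most
$$2A(\mu)\big(q(\mu)+q(-\mu)\big)=2A(\mu).$$
This bound is trivial if $2A(\mu)\ge1$. Finally, $\mathbb EA(\mu)\le\mathbb EA(M/2)\le\alpha$ by Lemma 2.1(b).

*The Weighted Quantile endpoints.* The lower endpoint $\hat\theta_1^{\rm wq}$ exceeds $y$ exactly when $\sum W_i(y)>-z_\alpha(\sum L_i^2)^{1/2}/2$. The upper endpoint does so exactly when $\sum W_i(y)>z_\alpha(\sum L_i^2)^{1/2}/2$. Since $W_i^2=L_i^2/4$, Lemma A.1 and Ghosh's lemma give
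$$\Delta(\hat\theta_1^{\rm wq})=-z_\alpha\sigma-S+o_p(\omega),\qquad\Delta(\hat\theta_2^{\rm wq})=z_\alpha\sigma-S+o_p(\omega). \tag{9}$$

*Part (a).* Here $\sigma\asymp\omega$ and $2\eta\hat\sigma\to\sqrt{v_\alpha^\circ}$. Substitute $\xi=mx/\hat\sigma$. The set where $2A(x)<1$ contains $\xi=0$ and, with probability tending to one, lies in a fixed compact interval. Let $t$ be a fixed multiple of $\sigma$, and put $\zeta=(S+t)/\sigma$. By Lemmas A.1 and A.2, the inequality in Step 3 for $y_t$ reads, uniformly on that interval,
$$\Phi(\xi-\zeta)<\Phi(\xi+z_\alpha)\,\frac{2\alpha\exp(\sqrt{v_\alpha^\circ}\,|\xi|)}{\pi(\xi)}+o_p(1).$$
By (5), the fraction is at least one, and it equals one at $\xi=0$. Outside an event of vanishing probability, all the inequalities thus hold if $\zeta>-z_\alpha+\delta$, and the one at zero fails if $\zeta<-z_\alpha-\delta$. Ghosh's lemma gives the first expansion in (9) for $\hat\theta_1$. Reflection gives the second for $\hat\theta_2$.

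*Part (b).* By (5), there is $\lambda>0$ with $e^{-\lambda}\pi(\lambda/\sqrt{v_\infty})>2\alpha$, where we set $\pi(\infty)=1$. Form $P'$ as in (7), with $P^\circ=P$ and $y^*=y_\lambda$, and let $\theta'$ be its local median. For fixed $t\le\lambda$, we have $n\mathbb E_{P'}W(y_t)\to t-\lambda/2$. It follows that $\Delta(\theta')\to\lambda/2$, with $\Delta$ still computed under $P$.

An equivalent interval satisfies (9), and $\omega$ is bounded. Under $P^n$, it therefore misses $\theta'$ with probability at least $\pi(\lambda/\sqrt{v_\infty})-o(1)$. By (7), it misses $\theta'$ under $(P')^n$ with probability at least $e^{-\lambda}\pi(\lambda/\sqrt{v_\infty})-o(1)$. This eventually exceeds $2\alpha$. $\square$

### A.5 Proof of Proposition 4.1

(a) Fix $t$. Apply the Berry–Esseen theorem to $\sum_iE_iW_i(y_t)$, conditionally on the data and $E_0$. With Lemma A.1, this gives
$$G(W(y_t);b,0)=\bar F(S+t)+o_p(1),$$
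where $\bar F$ is the survival function of $\sigma_\infty Z+bE_0$. By Ghosh's lemma, the shortfall is $g-S+o_p(1)$. For each $u\in[\alpha,\beta]$,
$$\bar F\big(b\log(u/\alpha)-\sigma_\infty z_u\big)>\mathbb P\big(E_0>\log(u/\alpha)\big)\,\mathbb P(Z>-z_u)=\alpha .$$
Hence $g>b\log(u/\alpha)-\sigma_\infty z_u$. Take $u$ to be the maximizer in (4) and add $\sigma_\infty z_\beta$.

(b) Put $t=D_\beta(\sigma)$ and $W_i=W_i(y_t)$. By Lemma A.1,
$$\log\Pi_i(\gamma)=\gamma(t+\sigma Z_n)-\gamma^2\sigma^2/2+o_p(1),$$
uniformly in $i$ and $\gamma\in[-1/p,1/b]$. Fix a large $C$ and consider the event $Z_n\in[-C-1,-C]$, whose probability has a positive limit. On this event, up to vanishing probability, the first term of the minimum in (6) is the smaller one for every $i$. The product rule then gives $\psi=\alpha\prod_i(1+W_i/b)$, which is bounded below by a positive constant there.

Let $u_*<\beta$ be the maximizer in (4) at $\sigma_\infty$. Apply Lemma A.3 with $k=z_\beta-z_{u_*}>0$ and $\lambda=\log(u_*/\alpha)+\delta$. For large $C$, the event above contributes at least some $c>0$ to the subtracted expectation, uniformly over small $\delta>0$. Hence $\limsup\mathbb E\psi\le\Phi(z_{u_*e^\delta}+k)-c$. Letting $\delta\downarrow0$ gives the bound $\beta-c$. $\square$

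### A.6 Proof of Proposition 5.1

Since $v\to0$, (9) gives $\Delta(\hat\theta_1^{\rm wq})=o_p(1)$. Choose $\lambda\to0$ slowly enough that this is $o_p(\lambda)$. Form $P'$ as in (7), with $P^\circ=P$ and $y^*=y_{\lambda/4}$. For large $n$ we have $\mathbb E_{P'}W(y_{\lambda/4})<0$, so the local median of $P'$ is at most $y_{\lambda/4}$. By (8), the interval lies above that median with $P^n$-probability tending to one.

Under $P^n$, we also have $\sum L_i/N\to1$ and $\sum L_i^2\to0$ in probability, so $n_{\rm eff}\to\infty$. Both conclusions carry over to $(P')^n$, because $d_{TV}(P^n,(P')^n)\le\lambda$. $\square$
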